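# Recirculation under Compression: A Sharp Logarithmic Learning Threshold for Linear Autoencoders on Spiked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recirculation is a family of local learning rules for circular autoencoders. It has been described as an adaptive form of random backpropagation that converges to critical points of the error. We determine what its averaged learning equations achieve when $N$ inputs are compressed to $p=o(N)$ units, and the data consist of white noise plus $k\le p$ signal directions with signal-to-noise ratio $\theta$. We consider linear networks of any fixed depth, with hidden layers of width $p$, initialized with Gaussian outer weights and orthogonal inner weights. These networks have a threshold $\theta_c=\log(N/p)/(2s_*)$, where $s_*$ is a constant determined by a chain of single neurons. When $\theta$ is a fixed factor below $\theta_c$, the network never does asymptotically better than an encoder that ignores the signal. When $\theta$ is a fixed factor above $\theta_c$, and $k\le p/2$ or $k$ is bounded, it recovers all but a fraction of order $1/\theta$ of the signal. In both regimes, with high probability, the limit is not a critical point. By comparison, backpropagation with one hidden layer is optimal for every $\theta>0$, while the equilibria of random backpropagation need $\theta$ of order at least $N/p$. For Gaussian data and $k=p$, we also prove a conservation law for non-linear networks of any depth with Lipschitz transfer functions. It gives a lower bound on the weight growth that recirculation needs to learn all the signal directions.

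## 1 Introduction

In a circular autoencoder, the output layer coincides with the input layer. The output can therefore be sent around the network a second time, and the resulting change in each neuron's activity can serve as its error signal. This idea is due to Hinton and McClelland [2]. Baldi and Sadowski [1] developed it into a family of algorithms, which later became the building block of deeper local architectures [5]. They argue that these algorithms behave like an adaptive version of random backpropagation [3, 4] and reach critical points of the error. Their convergence theorems concern linear networks with a single input unit, whereas their simulations concern networks that compress.

Here we ask how much of this theory can survive compression. We use the spiked covariance model [9], in which the optimal encoder is known and the difficulty is set by one signal-to-noise ratio $\theta$. For linear networks with $N$ inputs and $p=o(N)$ units per hidden layer, the answer is as follows.

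| Learning rule | Signal-to-noise ratio needed to learn the signal |
|---|---|
| Backpropagation, one hidden layer [7] | any $\theta>0$ |
| Recirculation (Theorem 4.6) | $(1+o(1))\log(N/p)/(2s_*)$ |
| Random backpropagation, at equilibrium (Proposition 2.2) | at least of order $N/p$ |

The middle row is the main result. It concerns the averaged equations, started from Gaussian outer weights of variance $\sigma^2/N$ and orthogonal inner weights. Its upper bound assumes that the number of signal directions is bounded or at most $p/2$. With one hidden layer and $\sigma^2=2$, the asymptotic Glorot scale [15], the threshold is about $1.60\log(N/p)$. For large depth $L$, the constant $1/(2s_*)$ is asymptotic to $\sigma^2L/2$. Thus the optimality theorems of [1] do not extend to compressive networks. On the other hand, recirculation succeeds at a signal strength exponentially smaller than random backpropagation requires.

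The mechanism is that recirculation applies a power iteration to the encoder, as Hebbian rules do [11], but stops once the hidden code survives a trip around the loop. The noise alone brings this about, after a bounded amount $s_*$ of iteration. The signal is learned only if its amplification $e^{\theta s_*}$ makes up for its initial overlap $\sqrt{p/N}$ with the encoder.

The closest earlier work is that of Garg and Vempala [6], who separated random backpropagation from gradient descent in low-rank factorization by analyzing stationary points. That method cannot decide the present question. For recirculation, every full-rank encoder with its optimal decoder is stationary, so whole trajectories must be controlled. We borrow the decomposition into scalar modes from the theory of deep linear networks [10]. Conserved quantities are standard there [12], and also appear in [1], while Stein's lemma has been used for autoencoder dynamics in [13]. To our knowledge, the threshold and the conservation law proved here are new.

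Section 2 sets up the model and treats the two comparison algorithms. Section 3 gives the conservation law and the lower bound for non-linear networks. Section 4 establishes the threshold for linear networks and its dependence on depth.

## 2 Autoencoders and Spiked Data

Throughout, $\|\cdot\|$ is the operator norm, and derivatives of norms are upper right derivatives. We repeatedly use one elementary fact. If $Y'=-Y\Xi+f$ and the symmetric part of $\Xi$ is at least $cI$, then $\|Y\|'\le-c\|Y\|+\|f\|$.

### 2.1 Circular Autoencoders

The linear architecture $\mathcal A^*[N,p,\dots,p,N]$ has weight matrices $A^1,\dots,A^L$, with $L\ge2$. Put $P^h=A^h\cdots A^1$, $P^0=I$ and $P=P^L$. For a centered input $x$ with covariance $\Sigma$, the averaged recirculation equations are [1, Equation 35]

$$
(A^h)'=P^h(I-P)\Sigma(P^{h-1})^\top\quad(h<L),\qquad (A^L)'=(I-P)\Sigma(P^{L-1})^\top. \tag{1}
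$$

They describe both error recirculation and plain output recirculation. The variants CCR and RCC of [1] only rescale time. We write $B=A^1$ for the encoder, and $\mathcal E$ for the mean squared reconstruction error.

### 2.2 Spiked Data

We take

$$
\Sigma=\operatorname{diag}(\lambda I_k,\ I_{N-k}),\qquad \lambda=1+\theta,\quad \theta>0,\quad 1\le k\le p,\quad N\ge p+k. \tag{2}
$$

The choice of coordinates and of noise level is immaterial, since (1) is equivariant under rotations of the input and rescaling $\Sigma$ only rescales time. Split $B=[U,\ W]$ into its $k$ signal columns and its $N-k$ noise columns, and put

$$
G=WW^\top,\qquad S=B\Sigma B^\top=G+\lambda UU^\top .
$$

The optimal linear error, attained by principal component analysis [8], is $N-p$. We measure performance by

$$
\rho=\frac{\mathcal E-(N-p)}{k\theta}.
$$

The next lemma shows that $\rho=1$ is the best value available to an encoder that ignores the signal, that is, one with $U=0$.

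**Lemma 2.1** *If $G$ is invertible, the least error of a linear reconstruction from $Bx$ is*

$$
N-p+\theta\operatorname{tr}\,(I+\lambda U^\top G^{-1}U)^{-1}. \tag{3}
$$

*If $x$ is Gaussian, no non-linear reconstruction from $Bx$ does better.*

**Proof.** The optimal decoder is $\Sigma B^\top S^{-1}$, with error $\operatorname{tr}\Sigma-\operatorname{tr}(S^{-1}B\Sigma^2B^\top)$. Since $B\Sigma^2B^\top=S+\lambda\theta UU^\top$, this equals $N-p+\theta\operatorname{tr}(I-\lambda U^\top S^{-1}U)$. The Woodbury identity gives (3). For Gaussian $x$, the conditional expectation given $Bx$ is linear. ∎

We also need the following bound [14]. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix satisfy

$$
\sqrt a-\sqrt b-\xi\ \le\ \sigma_{\min}\le\sigma_{\max}\ \le\ \sqrt a+\sqrt b+\xi \tag{4}
$$

with probability at least $1-2e^{-\xi^2/2}$. In particular, a Gaussian encoder with $p=o(N)$ has $\|U^\top G^{-1}U\|=O_P(p/N)$, where $O_P$ denotes a bound in probability.

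### 2.3 Backpropagation and Random Backpropagation

For $L=2$ and $\Sigma$ of full rank, gradient flow converges to a global minimum from almost every initialization [7, Theorem 39]. Thus backpropagation reaches $\rho=0$ for every $\theta>0$.

Random backpropagation trains the first layer by $B'=\Gamma(I-P)\Sigma$, where $\Gamma$ is a fixed $p\times N$ feedback matrix. The following statement adapts the stationary point argument of [6].

**Proposition 2.2** *Let $\Gamma$ have rank $p=o(N)$ and a uniformly distributed row space. Then all equilibria of random backpropagation satisfy $\rho\ge(1+O_P(\lambda p/N))^{-1}$. In particular, $\rho\ge1-o_P(1)$ when $\theta=o(N/p)$.*

**Proof.** At an equilibrium, $\Gamma=\Gamma P$. Hence the row space of $B$ contains that of $\Gamma$, and the two are equal by dimension. The matrix $U^\top G^{-1}U$ depends only on the row space of $B$, so it has the same law as for a Gaussian encoder. Apply Lemma 2.1. ∎

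## 3 Circular Autoencoder: the Non-Linear Case

Consider a circular autoencoder of any depth, with $p$ units in its first hidden layer and arbitrary widths afterwards. It may have biases and any Lipschitz transfer functions.

The input affects the later layers only through $Bx$. Whatever is recirculated is a linear combination of $x$ and of outputs, and it is multiplied by $B$ on re-entry. Consequently, *the error signal of the first hidden layer is a function of $Bx$ alone.* When the presynaptic factor is the input, the averaged rule has the form

$$
B'=\mathbb E\big[\varphi_t(Bx)\,x^\top\big], \tag{5}
$$

where $\varphi_t:\mathbb R^p\to\mathbb R^p$ depends on the current weights and is Lipschitz, locally uniformly in $t$.

This covers error recirculation and all five forms of output recirculation in [1]. It allows any number of cycles in the postsynaptic term, and layer-specific or time-varying learning rates. It does not cover added weight decay, clipping or injected noise. The next theorem holds for every rule of the form (5).

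**Theorem 3.1** *Let $x$ be centered Gaussian with covariance (2) and $k=p$. Let $B$ follow (5), with $G(0)$ invertible. Then $(\det U)^2/(\det G)^\lambda$ is constant in time. Moreover, put*

$$
\chi_0=\|U(0)^\top G(0)^{-1}U(0)\|,\qquad \gamma(t)=\frac{\|B(t)\|_F}{\sqrt p\,(\det G(0))^{1/(2p)}} .
$$

*Then, whatever the other layers compute,*

$$
\mathcal E(t)-(N-p)\ \ge\ \frac{\theta}{1+\lambda\chi_0\,\gamma(t)^{2\theta}} .
$$

**Proof.** While $G$ is invertible, $Bx$ is a nondegenerate Gaussian vector. Stein's lemma [16] gives $B'=M_tB\Sigma$, where $M_t=\mathbb E[\nabla\varphi_t(Bx)]$ is locally bounded. Thus $U'=\lambda M_tU$ and $W'=M_tW$. By Liouville's formula,

$$
\det U(t)=\det U(0)\,e^{\lambda\int_0^t\operatorname{tr}M},\qquad \det G(t)=\det G(0)\,e^{2\int_0^t\operatorname{tr}M}.
$$

So $G$ remains invertible, and the conservation law follows.

The geometric mean of the eigenvalues of $U^\top G^{-1}U$ is $((\det U)^2/\det G)^{1/p}$. By the conservation law, it equals its initial value times $(\det G(t)/\det G(0))^{\theta/p}$. The arithmetic–geometric mean inequality gives $(\det G)^{1/p}\le\|B\|_F^2/p$. Hence some eigenvalue of $U^\top G^{-1}U$ is at most $\chi_0\gamma^{2\theta}$. Keep only its contribution in (3). ∎

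For a Gaussian initial encoder with $p=o(N)$, we have $\chi_0=O_P(p/N)$, and $\gamma(t)$ is asymptotically the growth factor $\|B(t)\|_F/\|B(0)\|_F$. An excess error of at most $\varepsilon\theta$, with $\varepsilon\le1/2$, requires

$$
\gamma\ \ge\ (2\varepsilon\lambda\chi_0)^{-1/(2\theta)}. \tag{6}
$$

*Thus, at a fixed signal-to-noise ratio, learning all $p$ signal directions requires weights that grow by a power of $N/p$. With bounded weights, the error stays bounded away from that of principal component analysis.*

## 4 Circular Autoencoder: the Linear Case

We now return to (1), with any $k\le p$. We will see that the noise weights grow only by a bounded factor, and that this produces a sharp threshold. In this section $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N,p,k$, on $\lambda$, or on the parameter $\delta$ below.

### 4.1 The Reduced Equations

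Put $Q_1=I$, $Q_h=A^h\cdots A^2$ and $Q=Q_{L-1}$, and define

$$
Z=A^LQ,\qquad M=I-BZ,\qquad D=Q^\top Q,\qquad J_h=\sum_{i=1}^hQ_i^\top Q_i,\qquad J=J_{L-2},
$$

with $J_0=0$. The $p\times p$ matrix $M$ measures the change in the first hidden code after one cycle. Let $V$ and $F$ be the first $k$ rows of $Z$ and of $A^L$, so that $V=FQ$. Using $B(I-P)=MB$ in (1) gives

$$
B'=MB\Sigma,\qquad Q_h'=Q_hMSJ_{h-1},\qquad (A^L)'=\Sigma B^\top Q^\top-A^L\Omega,\qquad \Omega=QSQ^\top. \tag{7}
$$

It follows that $Z'=(\Sigma B^\top-ZS)D+ZMSJ$. Since $B\Sigma Z=I-M+\theta UV$, we obtain the closed system

$$
\begin{aligned}
M'&=-M\big[I-M+\theta UV+SD+(I-M)SJ\big],\\
G'&=MG+GM^\top,\qquad Q_h'=Q_hMSJ_{h-1},\\
U'&=\lambda MU,\qquad V'=(\lambda U^\top-VS)D+VMSJ .
\end{aligned}\tag{8}
$$

By (7), the weights cannot blow up while these variables remain bounded.

Let $X=(M,G,Q_2,\dots,Q_{L-1})$, with $\|X\|$ the sum of the norms of its components. Write the equations for $X$ as $X'=\Phi(X)+\Psi$, where $\Phi$ is obtained by setting $U=0$. Each term of $\Psi$ contains the product $Y=MU$ and one further factor $U^\top$ or $V$. For bounded $X$,

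$$
\|\Psi\|\le C\lambda\|Y\|\,(\|U\|+\|V\|). \tag{9}
$$

Fix $\sigma>0$. We call an initialization **$\delta$-blind** if $A^2,\dots,A^{L-1}$ are orthogonal and

$$
\|G-\sigma^2I\|,\quad \|BZ\|,\quad \|U\|,\quad \|V\|\ \le\ \delta .
$$

After orthogonal changes of basis in the hidden layers, we may assume that $Q_h(0)=I$ for all $h$.

The first lemma describes the outcome whenever $M$ is integrable.

**Lemma 4.1** *Suppose that $G(0)$ and the $Q_h(0)$ are invertible, that the solution exists for all $t\ge0$, and that $\int_0^\infty\|M\|<\infty$. Then the weights converge, and the limiting error is given by (3). If $U(0)\ne0$, the limit is not a critical point of $\mathcal E$.*

**Proof.** The matrices $U$, $W$ and, by induction on $h$, $Q_h$ solve linear equations with integrable coefficients. They therefore converge and keep their ranks in the limit. So $A^h=Q_hQ_{h-1}^{-1}$ converges for $1<h<L$, and $\Omega$ has a positive definite limit. By (7), $A^L$ converges, and the limit of $Z$ is the optimal decoder $\Sigma B^\top S^{-1}$.

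The gradient of $\mathcal E$ in $B$ is $-2Z^\top(I-P)\Sigma$. If it vanishes at the limit, then $B\Sigma=TB$ with $T=B\Sigma Z$. This reads $W=TW$ and $\lambda U=TU$. As $W$ has rank $p$, we get $T=I$ and hence $U=0$. ∎

### 4.2 The Linear $\mathcal A^*[2,1,\dots,1,2]$ Case

A **mode** is the solution for $N=2$ and $p=k=1$ that starts from $B=(u_0,\sigma)$ with $0\le u_0\le1$, inner weights equal to $1$, and $A^L=0$. We write its variables in lower case, with $B=(u,w)$ and $A^L=(f,\tilde f)^\top$. Thus $v=fq$ and $m=1-uv-wq\tilde f$.

**Lemma 4.2** *A mode exists for all $t\ge0$. The variables $u,w,q_h$ are nondecreasing and bounded by a constant depending only on $\sigma$ and $L$. Furthermore $f,\tilde f\ge0$, and*

$$
0<m\le e^{-\sigma^2t},\qquad m'\le-(\sigma^2+\lambda u^2)\,m .
$$

**Proof.** By (8), $m$ cannot change sign, so $u,w,q_h$ are nondecreasing. By (7),

$$
f'=\lambda uq-fq^2S,\qquad \tilde f'=wq-\tilde fq^2S. \tag{10}
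$$

Hence $f,\tilde f\ge0$ and $m\le1$. Every term in the bracket of the $m$-equation is then nonnegative, and $q\ge1$, so $m'\le-mS$. This gives the bounds on $m$, as well as $\int mS\le1$. Finally, $(u^2+w^2)'=2mS$ and $(\log q_h)'=mS\sum_{i<h}q_i^2$. These bound $u$ and $w$, and then $q_h$ by induction. ∎

The mode with $u_0=0$ will be called the **white mode**. It does not depend on $\lambda$. It is the chain $\mathcal A^*[1,\dots,1]$ of [1, Section 6.3.1], started from the weights $(\sigma,1,\dots,1,0)$. Denote its variable $m$ by $m_\circ$, and define

$$
s(t)=\int_0^tm_\circ,\qquad s_*=s_*(\sigma,L)=s(\infty)\in(0,\sigma^{-2}].
$$

Since $w=\sigma e^{s}$, the first weight of the chain grows by the total factor $e^{s_*}$.

For $L=2$ we have $\tilde f'=mw=w'$, so $\tilde f=w-\sigma$. In the limit $w(w-\sigma)=1$, and therefore

$$
s_*(\sigma,2)=\log\frac{1+\sqrt{1+4/\sigma^2}}{2}. \tag{11}
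$$

The next lemma shows that solutions of this kind are stable for all time and in any dimension.

**Lemma 4.3** *Let $\hat X$ solve $\hat X'=\Phi(\hat X)$ for $t\ge t_0\ge 0$. Suppose that its components are diagonal, with*

$$
0\preceq\hat M\preceq e^{-\sigma^2t}I,\qquad \sigma^2I\preceq\hat G\preceq C_0I,\qquad I\preceq\hat Q_h\preceq C_0I .
$$

*There are constants $c,C$, depending only on $\sigma,L,C_0$, with the following property. If $X'=\Phi(X)+\Psi$ and $\|X-\hat X\|\le c$ on $[t_0,t]$, then*

$$
\|X-\hat X\|(t)+\int_{t_0}^t\|M-\hat M\|\ \le\ C\Big(\|X-\hat X\|(t_0)+\int_{t_0}^t\|\Psi\|\Big).
$$

**Proof.** Put $\Delta=\|X-\hat X\|$ and $\mu=\|M-\hat M\|$. The $M$-component of $\Phi$ is $-M\,\Xi(X)$, where $\Xi=I-M+GD+(I-M)GJ$. Since $\Xi(\hat X)\succeq\sigma^2I$, the symmetric part of $\Xi(X)$ is at least $\sigma^2I/2$ when $c$ is small. From

$$
(M-\hat M)'=-(M-\hat M)\,\Xi(X)-\hat M\big(\Xi(X)-\Xi(\hat X)\big)+\Psi_M
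$$

we get $\mu'\le-\sigma^2\mu/2+Ce^{-\sigma^2t}\Delta+\|\Psi\|$. Every term of $\Phi$ contains $M$ or $M^\top$, so also $\Delta'\le C\mu+Ce^{-\sigma^2t}\Delta+\|\Psi\|$. For a large constant $C_1$, it follows that

$$
(\Delta+C_1\mu)'+\mu\le Ce^{-\sigma^2t}(\Delta+C_1\mu)+C\|\Psi\| .
$$

Gronwall's inequality completes the proof. ∎

### 4.3 The Case of Weak Signals

The following theorem is the lower bound. It holds at all times, so neither longer training nor early stopping avoids it.

**Theorem 4.4** *There are constants $c,C$, depending only on $\sigma$ and $L$, with the following property. If the initialization is $\delta$-blind and $\lambda^{3/2}\delta e^{\lambda s_*}\le c$, then the solution exists for all time, $\int_0^\infty\|M\|<\infty$, and*

$$
\rho(t)\ \ge\ 1-C\lambda\,\delta^2e^{2\lambda s_*}\qquad\text{for all }t\ge0 .
$$

**Proof.** Put $\varepsilon=\delta e^{\lambda s_*}$. Let $X_\circ$ be the white mode multiplied by the $p\times p$ identity, so that $\|X-X_\circ\|(0)\le2\delta$. Choose $c_1$ small enough that $\|X-X_\circ\|\le c_1$ permits the use of Lemma 4.3 and implies $G\succeq\sigma^2I/2$ and $\|Q^{-1}\|\le2$. Consider the maximal interval starting at $0$ on which

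$$
\|X-X_\circ\|\le c_1,\qquad \lambda\int_0^t\|M-m_\circ I\|\le1 . \tag{12}
$$

On this interval $\|U\|'\le\lambda(m_\circ+\|M-m_\circ I\|)\|U\|$, so $\|U\|\le3\varepsilon$. We also have $F'=\lambda U^\top Q^\top-F\Omega$ with $\Omega\succeq\sigma^2I/8$. This gives $\|F\|\le\delta+C\lambda\varepsilon$, and hence $\|V\|\le C\lambda\varepsilon$.

By (9), $\|\Psi\|\le C\lambda^2\varepsilon^2\|M\|$, and by (12), $\int\|M\|\le s_*+1$. Lemma 4.3 now gives

$$
\lambda\Big(\|X-X_\circ\|+\int_0^t\|M-m_\circ I\|\Big)\le C(\lambda\delta+\lambda^3\varepsilon^2).
$$

By hypothesis, $\lambda\delta\le c$ and $\lambda^3\varepsilon^2\le c^2$. For small $c$, both inequalities in (12) therefore hold with room to spare, and the interval is $[0,\infty)$. Finally, Lemma 2.1 gives $\rho\ge1-\lambda\|U\|^2\|G^{-1}\|\ge1-C\lambda\varepsilon^2$. ∎

### 4.4 The Case of Strong Signals

The next theorem shows that the constant $s_*$ in Theorem 4.4 cannot be lowered. It places no upper bound on $\lambda$.

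**Theorem 4.5** *Fix $\sigma$, $L$, $\eta>0$ and $\kappa\ge1$. There are constants $\delta_0,c,C$, depending only on these, with the following property. Suppose that the initialization is $\delta$-blind with $\delta\le\delta_0$, that the $k$ singular values of $U(0)$ are at least $\delta/\kappa$, and that*

$$
\lambda s_*\ge(1+\eta)\log(1/\delta).
$$

*Then the solution exists for all time, $\int_0^\infty\|M\|<\infty$, and $c/\lambda\le\rho(\infty)\le C/\lambda$.*

**Proof.** We compare the solution with a diagonal one until the signal has been captured, and then show that it is never lost. We will choose a large number $K$, and then take $\delta_0$ small, which also makes $\lambda$ large. Constants $c,C$ do not depend on $K$, while constants $C_K$ may.

Rotate the signal coordinates, and apply one common rotation to all hidden layers, so that $U(0)$ is diagonal with entries in $[\delta/\kappa,\delta]$. Let $(\bar X,\bar U,\bar V)$ solve (8) from

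$$
\bar M=I,\qquad \bar G=\sigma^2I,\qquad \bar Q_h=I,\qquad \bar U=U(0),\qquad \bar V=0 .
$$

This solution is diagonal. Its first $k$ diagonal positions are modes with $u_0\in[\delta/\kappa,\delta]$, which we call signal modes. The other positions are white modes.

Put $r(t)=\delta e^{\lambda s(t)}$, and define $\tau$ by $r(\tau)=K$. For small $\delta$,

$$
s(\tau)=\frac{\log(K/\delta)}{\lambda}\le\frac{1+\eta/2}{1+\eta}\,s_* .
$$

Hence $\tau$ exists, $\tau\le C$, and $m_\circ\ge c$ on $[0,\tau]$. Since $r'=\lambda m_\circ r$, for $t\le\tau$ we have

$$
\int_0^t\lambda r\le Cr(t),\qquad \int_0^t\lambda r^2\le Cr(t)^2,\qquad \lambda\tau\le C\log(K/\delta). \tag{13}
$$

*Step 1: the signal modes saturate by time $\tau$.* Consider a signal mode. Suppose that $u\le C'r$ on $[0,t]\subseteq[0,\tau]$. Then (10) and (13) give $v\le Cr$, so $\|\Psi\|\le C\lambda r^2$. This mode and the white mode have the same initial $X$, and their $X$ remain bounded. Gronwall's inequality and (13) give

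$$
|m-m_\circ|\le Cr^2,\qquad \Big|\log\frac{u}{u_0e^{\lambda s}}\Big|\le\lambda\int_0^t|m-m_\circ|\le Cr^2, \tag{14}
$$

where $C$ depends on $C'$.

First take $C'=2$. Choose a constant $r_1$ so small that the last bound is at most $\log(3/2)$ when $r\le r_1$, and define $t_1$ by $r(t_1)=r_1$. By continuity,

$$
\frac{2r}{3\kappa}\le u\le\frac{3r}{2}\qquad\text{on }[0,t_1].
$$

After $t_1$, Lemma 4.2 gives $c\le u\le C$, and in particular $u\le Cr/r_1$. Thus $u,v\le Cr$ and (14) hold on all of $[0,\tau]$.

For $t\ge t_1$, Lemma 4.2 and (10) give $m'\le-c\lambda m$ and $\tilde f'\le C-c\lambda\tilde f$. Also $\tilde f\le1/\sigma$, because $wq\tilde f\le1$. Since $r'\le\lambda r$, we have $\lambda(\tau-t_1)\ge\log(K/r_1)$. Recalling that $1-uv=m+wq\tilde f$, we conclude that at time $\tau$

$$
c\le u\le C,\qquad 0\le v\le C,\qquad m+|1-uv|\le C(K^{-c}+\lambda^{-1}). \tag{15}
$$

*Step 2: the solution follows the diagonal one until time $\tau$.* Define

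$$
\alpha_X=\|X-\bar X\|,\qquad \alpha_U=\|U-\bar U\|/r,\qquad \alpha_V=\|V-\bar V\|,
$$

and let $\omega(t)$ be the supremum of their sum over $[0,t]$. Then $\omega(0)\le3\delta$. We work on the part of $[0,\tau]$ where $\omega\le1$. There $X$ is bounded, $\|U\|\le Cr$, and $r\le K$.

The terms of $\Psi$ change by at most $C\lambda(r^2\alpha_X+r^2\alpha_U+r\alpha_V)$ between the two solutions. Hence $\alpha_X'\le C\alpha_X+C_K\lambda r\omega$, and (13) gives

$$
\alpha_X\le C_K(\delta+r\omega).
$$

Next,

$$
\Big(\frac{U-\bar U}{r}\Big)'=\lambda(\bar M-m_\circ I)\frac{U-\bar U}{r}+\lambda(M-\bar M)\frac Ur .
$$

By (14), it follows that

$$
\alpha_U'\le C\lambda r^2\alpha_U+C\lambda\alpha_X\le C_K\lambda(\delta+r\omega).
$$

In the $V$-equation of (8), every term carrying $\lambda$ also carries $U$. Therefore $\alpha_V'\le C_K(1+\lambda r)\omega$. Integrating the three differential inequalities,

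$$
\omega(t)\le C_K\,\delta(1+\lambda\tau)+C_K\int_0^t(1+\lambda r)\,\omega .
$$

Gronwall's inequality and (13) give $\omega\le C_K\,\delta\log(1/\delta)$. For small $\delta$ this is less than $1$, so the estimate holds up to time $\tau$.

*Step 3: the signal is retained.* For $t\ge\tau$, define a diagonal solution $\hat X$ of $\hat X'=\Phi(\hat X)$ as follows. In the first $k$ positions, set $m=0$ and freeze $g,q_h$ at their values in $\bar X(\tau)$. In the other positions, keep the white mode. Lemma 4.3 applies to $\hat X$. Moreover $\hat M=m_\circ(I-\Pi)$, where $\Pi$ projects onto the first $k$ hidden coordinates. Put

$$
\hat U=\bar U(\tau),\qquad R=I_k-VU,\qquad \Delta=\|X-\hat X\|+\|U-\hat U\|,\qquad \Lambda(t)=\lambda\int_\tau^t\|Y\| .
$$

Let $\zeta>0$. By (15) and Step 2, we can choose $K$ and then $\delta_0$ so that at time $\tau$

$$
\Delta,\ \|Y\|,\ \|R\|,\ \lambda^{-1}\le\zeta,\qquad \|V\|\le C .
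$$

Fix a small constant $\zeta_0>\zeta$, and consider the maximal interval starting at $\tau$ on which

$$
\Delta\le\zeta_0,\qquad \Lambda\le\zeta_0,\qquad \int_\tau^t\|M-\hat M\|\le1 . \tag{16}
$$

On this interval, $X$, $U$, $G^{-1}$ and $Q^{-1}$ are bounded, $U^\top U\succeq cI$, and $\int_\tau^t\|M\|\le C$. The constants below do not depend on $\zeta$ or on $\zeta_0$, once $\zeta_0$ is small.

We first bound $V$. By (7), $F'=-(F-F_*)\Omega$, where

$$
F_*=\lambda U^\top S^{-1}Q^{-1}=(\lambda^{-1}I+U^\top G^{-1}U)^{-1}U^\top G^{-1}Q^{-1}.
$$

The last expression is bounded and has bounded derivatives in $(U,G,Q)$, uniformly in $\lambda$. Since $\Omega\succeq0$,

$$
\|F-F_*\|'\le\|F_*'\|\le C(\|M\|+\lambda\|Y\|).
$$

The right side has a bounded integral, so $\|V\|\le C$.

We next bound $R$. Substituting $\lambda U^\top-VS=\lambda RU^\top-VG$ in (8) gives

$$
R'=-\lambda R\,U^\top DU+O(1+\lambda\|Y\|).
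$$

As $U^\top DU\succeq cI$, we obtain $\|R\|\le\zeta+C/\lambda+C\Lambda\le C\zeta_0$.

Finally, differentiating $Y=MU$ and using $VU=I-R$ gives

$$
\begin{aligned}
Y'={}&-\lambda\big[(I-M)Y(I+U^\top JU)+Y\,U^\top DU\big]\\
&+\theta YR+MY-MGDU-(I-M)MGJU .
\end{aligned}\tag{17}
$$

Since $\hat X$ and $\hat U$ are diagonal, $GDU=UD_1+O(\Delta)$ for a bounded diagonal matrix $D_1$. The same holds for $GJU$. So the last two terms of (17) have norm at most $C\|Y\|+C\|M\|\Delta$. Replacing $M$ by $\hat M$ in the bracket costs at most $C\lambda\zeta_0\|Y\|$, and the term $\theta YR$ obeys the same bound.

Now $I-\hat M$ acts as the scalar $1$ on $\Pi Y$, and as the scalar $1-m_\circ\ge0$ on $(I-\Pi)Y$. The bracket therefore multiplies each of these two blocks on the right by a symmetric matrix that is at least $cI$. For $n=\|\Pi Y\|+\|(I-\Pi)Y\|$, we get

$$
n'\le-c\lambda n+C(\lambda\zeta_0+1)\,n+C\|M\|\Delta\le-\tfrac c2\lambda n+C\|M\|\Delta,
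$$

provided that $\zeta_0$ is small. Integrating,

$$
\Lambda(t)\le C\zeta+C\int_\tau^t\|M\|\,\Delta . \tag{18}
$$

On the other hand, $U'=\lambda Y$, and (9) gives $\|\Psi\|\le C\lambda\|Y\|$. By Lemma 4.3,

$$
\Delta(t)+\int_\tau^t\|M-\hat M\|\le C(\zeta+\Lambda(t)). \tag{19}
$$

Insert (19) into (18) and apply Gronwall's inequality, using $\int_\tau^t\|M\|\le C$. All three quantities in (16) are then at most $C\zeta$. Choosing $\zeta$ with $C\zeta\le\zeta_0/2$ shows that the interval is $[\tau,\infty)$.

Thus $M$ is integrable, and $cI\preceq U^\top G^{-1}U\preceq CI$ in the limit. Lemmas 4.1 and 2.1 give $c/\lambda\le\rho(\infty)\le C/\lambda$. ∎

### 4.5 The Threshold

Random initializations are blind with $\delta$ of order $\sqrt{p/N}$. The two preceding theorems therefore combine into the main result.

**Theorem 4.6** *Fix $\sigma>0$, $L\ge2$ and $\eta\in(0,1)$. Let $N\to\infty$ with $p=o(N)$ and $1\le k\le p$, and let $\Sigma$ be given by (2). Start (1) with independent $\mathcal N(0,\sigma^2/N)$ entries in $A^1$ and $A^L$, and with any fixed orthogonal matrices $A^2,\dots,A^{L-1}$. Put*

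$$
\theta_c=\frac{\log(N/p)}{2s_*(\sigma,L)} .
$$

1. *If $\theta\le(1-\eta)\theta_c$, then $\inf_{t\ge0}\rho(t)\ge1-O_P\big((p/N)^\eta\log(N/p)\big)$.*
2. *If $\theta\ge(1+\eta)\theta_c$, and either $k\le p/2$ or $k$ is bounded, then $\theta\rho(\infty)$ is bounded above and away from zero in probability. In particular, $\rho(\infty)\to0$ in probability.*

*In both cases, with probability tending to one, the weights converge to a point that is not a critical point of $\mathcal E$.*

**Proof.** Fix $\varepsilon>0$. By (4), each of $\|G-\sigma^2I\|$, $\|U\|$ and $\|V\|$ is $O_P(\sqrt{p/N})$ at time $0$. Given $B$, the matrix $BA^L$ has the law of $\sigma N^{-1/2}(BB^\top)^{1/2}$ times a standard Gaussian $p\times p$ matrix. So $\|BZ\|=O_P(\sqrt{p/N})$ as well. For large $N$, with probability at least $1-\varepsilon$, the initialization is therefore $\delta$-blind with $\delta=C_\varepsilon\sqrt{p/N}$ and $C_\varepsilon\ge1$.

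In the first case, $\delta e^{\lambda s_*}=O((p/N)^{\eta/2})$ and $\lambda=O(\log(N/p))$. Hence Theorem 4.4 applies and gives the claim.

In the second case, $\lambda s_*\ge(1+\eta)\log(1/\delta)$. It remains to bound the singular values of $U(0)$ from below. When $k\le p/2$ and $p$ exceeds a constant depending on $\varepsilon$, (4) shows that they are at least $c\sqrt{p/N}$ with probability at least $1-\varepsilon$. Only finitely many other pairs $(p,k)$ can occur. For each of them, $\sqrt N\,U(0)$ has a fixed law and almost surely has rank $k$. Thus, with probability at least $1-2\varepsilon$, Theorem 4.5 applies with some $\kappa=\kappa_\varepsilon$.

The last assertion follows from Lemma 4.1, since $U(0)\ne0$ almost surely. ∎

For one hidden layer, (11) gives

$$
\theta_c=\frac{\log(N/p)}{2\log\frac{1+\sqrt5}{2}}\quad(\sigma^2=1),\qquad\qquad \theta_c=\frac{\log(N/p)}{2\log\frac{1+\sqrt3}{2}}\quad(\sigma^2=2).
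$$

The threshold is exactly the value of $\theta$ at which the growth factor $e^{s_*}$ of the white mode equals $(N/p)^{1/(2\theta)}$, the leading factor in (6). Even above the threshold, the excess error $k\theta\rho(\infty)$ remains of order $k$, however strong the signal is.

### 4.6 The Effect of Depth

Additional layers help to drive $M$ to zero, and so they stop the encoder sooner. The following theorem quantifies this effect.

**Theorem 4.7** *For fixed $\sigma$, we have $\sigma^2L\,s_*(\sigma,L)\to1$ as $L\to\infty$. Hence the constant multiplying $\log(N/p)$ in $\theta_c$ is $(1+o(1))\,\sigma^2L/2$.*

**Proof.** Parametrize the white mode by $s\in[0,s_*]$, and let $n=L-1$. Put $y_h=(wq_h)^2$ and $T_h=y_1+\dots+y_h$, with $T_0=0$. Then $y_h(0)=\sigma^2$, and (8) and (10) give

$$
\frac{dy_h}{ds}=2y_h(1+T_{h-1}),\qquad \frac{dT_h}{ds}=2T_h+T_h^2-\sum_{i\le h}y_i^2,\qquad \frac{d\tilde f}{ds}=\sqrt{y_n}.
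$$

The $y_h$ are nondecreasing in both $s$ and $h$. At $s=s_*$ we have $m=0$, that is, $\sqrt{y_n(s_*)}\int_0^{s_*}\sqrt{y_n}=1$. Consequently

$$
\int_0^{s_*}y_n\,ds\ \le\ 1\ \le\ s_*\,y_n(s_*). \tag{20}
$$

Fix $\varepsilon\in(0,1)$. Suppose that $s_*\le(1-\varepsilon)/(\sigma^2n)$ for arbitrarily large $n$. Since $d(T_n+1)/ds\le(T_n+1)^2$,

$$
\frac1{T_n+1}\ge\frac1{\sigma^2n+1}-s_* ,
$$

so $T_n=O(n)$ on $[0,s_*]$. Then $y_n(s_*)=O(1)$ and $s_*y_n(s_*)\to0$, contradicting (20). This proves the lower bound on $s_*$.

For the upper bound, put $h=\lceil(1-\varepsilon)n\rceil$ and $s_1=s_*-\varepsilon/n$. We may assume that $s_1>0$. Let $H(s)=\int_0^sy_h$. If $H(s_1)\ge\varepsilon$, then $T_{n-1}\ge(n-h)y_h$ gives $y_n(s_1)\ge\sigma^2e^{2\varepsilon(n-h)}$. For large $n$ this makes $\int_{s_1}^{s_*}y_n>1$, contradicting (20). Hence $H(s_1)<\varepsilon$.

Now $dT_h/ds\ge T_h^2-y_hT_h$, so on $[0,s_1]$

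$$
\frac d{ds}\Big(\frac{e^{-H}}{T_h}\Big)\le-e^{-H}\le-e^{-\varepsilon}.
$$

The function being differentiated is positive and starts at $1/(\sigma^2h)$. Therefore $s_1\le e^\varepsilon/(\sigma^2h)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## 5 Conclusion

For linear networks on spiked data, with the initialization of Theorem 4.6, the guarantees of [1] can be extended to compressive networks only in an approximate form, and only for strong signals. The required signal-to-noise ratio is logarithmic in the compression ratio, with an exact constant that grows linearly with depth. This is compatible with the successful low-rank experiments of [1], whose data have no noise floor. It also shows that the adaptation of the feedback pathway matters a great deal, since fixed random feedback needs a ratio of order at least $N/p$.

Several questions remain. We have analyzed averaged equations, and have not treated finite samples, colored noise, or the threshold for hidden layers of unequal width. Our upper bound does not cover $k>p/2$ with $k\to\infty$. For non-linear networks we have a necessary condition on weight growth, but no threshold. Within its Gaussian setting, Theorem 3.1 shows that a local algorithm with a better guarantee must either let its weights grow polynomially in $N/p$ or depart from the form (5).
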